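\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\iab}{i_{\alpha\beta}}

\begin{document}

\title{Interturn Fault Observers for IPMSMs:\\
Short Proofs and the Role of Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the finite convergence time result of Ortega, Bobtsov, Fang, Texis-Loaiza and Schiffer (arXiv:2505.23125) on interturn faults in permanent magnet synchronous motors. The key observation is that both signals in their regression equation solve $\dot x=-\lambda x$. The equation therefore holds for all time exactly when it holds initially, a condition on the filters that the original statement leaves implicit. The same observation shows that their regressor is \emph{never} interval exciting. Our convergence proof does not rely on this degeneracy: it applies to any continuous, interval exciting linear regression, as long as the estimator's solution exists. For salient motors with known parameters and rotor angle we give a regression that is interval exciting within half an electrical turn. For isotropic motors, finite time reconstruction is impossible if the fault current is treated as an arbitrary unknown signal. We also shorten the analysis of the resistance and inductance estimator for isotropic motors, after correcting two misprints, under the same excitation assumption and the same implicit restriction on the initial angle.
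\end{abstract}

\begin{IEEEkeywords}
Interturn faults, observers, least squares, interval excitation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{short} circuit between turns of a stator winding drives a current that the terminal sensors of a permanent magnet synchronous motor (PMSM) do not measure. Since this current can damage the machine quickly, it is desirable to reconstruct it on-line. Ortega \emph{et al.} \cite{SRC} do this with a linear observer and with a generalized parameter estimation-based observer (GPEBO) \cite{GPEBO}. Their central result, \cite[Proposition 2]{SRC}, states that the GPEBO has \emph{finite convergence time} (FCT) if its regressor is \emph{interval exciting} (IE). They also estimate the resistance and inductance of a faulty isotropic motor.\footnote{A journal version has appeared \cite{JRN}, of which we have seen only the abstract. All our comments concern the arXiv text \cite{SRC}.}

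The existing proofs have two ingredients.

\smallskip
\noindent[{\bf W1}] \emph{Elimination of the fault current.} In \cite{SRC} the linear regression equation (LRE) of the GPEBO is found by solving for the fault current, differentiating it, substituting it in the fault voltage and filtering the motor equation. The regression for the motor parameters takes the Swapping Lemma and sixteen auxiliary signals.

\smallskip
\noindent[{\bf W2}] \emph{Convergence of least squares} (LS). This part is quoted, and rests on \cite[Proposition 1]{ORA}. The proof there passes to the inverse of the gain matrix, imports a bound on that matrix from \cite{SL}, and distinguishes two cases for its long-time behavior. It is written for a gain initialized at a multiple of the identity, whereas \cite{SRC} uses a nonsymmetric initial gain and an additional weighting matrix. LS estimation with FCT goes back at least to \cite{O88}.

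\smallskip
We replace these ingredients as follows.

\smallskip
\noindent[{\bf S1}] No elimination is needed for the LRE. The expressions being filtered are the first rows of the observer's \emph{own} equations, so they vanish. The regression for the motor parameters follows from one rotation and one scalar product.

\smallskip
\noindent[{\bf S2}] The FCT property follows from uniqueness of solutions of one linear differential equation, with no symmetry, no bound on the gain and no case distinction. The two identities obtained in this way are known for the standard estimator \cite{ORA,SL}. We only shorten their derivation and use, and extend them to the gains of \cite{SRC}.

\smallskip
Step [{\bf S1}] reveals that the IE hypothesis of \cite[Proposition 2]{SRC} cannot be met. We therefore prove the convergence claim for an arbitrary LRE. Assuming that the rotor angle is known, we then exhibit an LRE that is IE whenever the model of Section~\ref{sec2} allows finite time reconstruction at all. It is obtained by projecting out the direction of the fault, a classical idea in fault detection \cite{MAS} that \cite[Section V]{SRC} applies to the fault voltage of isotropic motors. For the general link between observability and GPEBO design, see \cite{WOB}. Our proofs use only linear algebra and basic facts on differential equations.

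Section~\ref{sec2} recalls the model and Section~\ref{sec3} the linear observer. Section~\ref{sec4} contains the main proof and the analysis of excitation. Section~\ref{sec5} treats the motor parameters, Section~\ref{sec6} examines the example of \cite{SRC}, and Section~\ref{sec7} concludes. The appendices contain the acronyms, the state equation and the LS argument. Propositions~\ref{pro1}--\ref{pro3} carry the same numbers as in \cite{SRC}.

\section{Fault Model and Problem Statement}
\label{sec2}

\subsection{The motor with a shorted winding}

Let $i_{dq},v_{dq}\in\R^2$ be the stator currents and voltages, $\omega$ the electrical speed, and $\theta\in\R$ the electrical angle measured from the faulty phase, so that $\dot\theta=\omega$. The motor has resistance $R_s>0$, inductances $L_d,L_q>0$ and magnet flux $\phi$. A fraction $\eta$ of the turns is shorted, and $i_f$ is the fault current. Set $a_f:=\frac{2\eta}{3}i_f$, $Q:=\diag\{L_d,L_q\}$ and
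\begin{gather*}
\cJ:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad
u:=\begin{bmatrix}\cos\theta\\-\sin\theta\end{bmatrix},\quad
n:=\begin{bmatrix}\sin\theta\\ \cos\theta\end{bmatrix},\\
A:=-R_sI_2-\omega\cJ Q=
\begin{bmatrix}-R_s&\omega L_q\\-\omega L_d&-R_s\end{bmatrix},\\
b:=v_{dq}-\col(0,\omega\phi),\qquad \cD[g]:=Q\dot g-Ag .
\end{gather*}
The electrical equations of \cite[(1)]{SRC} are\footnote{The factor $1/L_d$ in \cite[(1b)]{SRC} is a misprint for $1/L_q$, which is the value used in Appendix B of that paper. The mechanical equation does not contain $i_f$ and is not needed here.}
\begin{equation}
\label{sys}
\cD[i_{dq}]=b+e_{dq},\qquad e_{dq}=a_fr-\dot a_fQu,
\end{equation}
where
\[
r:=\begin{bmatrix}-R_s\cos\theta+\omega(L_d-L_q)\sin\theta\\
R_s\sin\theta-\omega(L_d-L_q)\cos\theta\end{bmatrix}.
\]
We consider trajectories on $[0,\infty)$ with $\omega$ continuous, $v_{dq}$ piecewise continuous, and $i_{dq},a_f$ continuous and piecewise $C^1$. The signals $i_{dq},v_{dq},\omega$ are measured. The constants $R_s,L_d,L_q,\phi$ are known, except in Section~\ref{sec5}, where only $\phi$ is. As in the observer designs of \cite{SRC}, no equation is imposed on $a_f$.

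\subsection{Reduction to state observation}

The following is \cite[Lemma 1]{SRC}. It reduces the recovery of $|a_f|$ to the observation of a linear system.

\begin{lemma}
\label{lem1}
The signal $\iab:=i_{dq}+a_fu$ satisfies
\begin{equation}
\label{ltv}
\cD[\iab]=b,\qquad |\iab-i_{dq}|=|a_f|.
\end{equation}
\end{lemma}

\begin{IEEEproof}
By the product rule, every scalar signal $a$ obeys
\begin{equation}
\label{dau}
\cD[au]=\dot aQu-ar,
\end{equation}
as checked in Appendix~\ref{appb}. Hence $e_{dq}=-\cD[a_fu]$, which gives the first identity. The second holds because $|u|=1$.
\end{IEEEproof}

\section{The Linear Observer}
\label{sec3}

\begin{proposition}
\label{pro1}
Let $\hat i=\col(\hat i_\alpha,\hat i_\beta)$ solve
\begin{equation}
\label{obs}
\cD[\hat i]=b,
\end{equation}
and put $\varepsilon:=\hat i-\iab$. Let $L_-$ and $L_+$ be the smaller and the larger of $L_d,L_q$. Then
\[
\big||\hat i-i_{dq}|-|a_f|\big|\le|\varepsilon|
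\le\frac{L_+}{L_-}e^{-R_st/L_+}|\varepsilon(0)| .
\]
\end{proposition}

\begin{IEEEproof}
The first bound is the triangle inequality. Since $\cD[\varepsilon]=0$, the vector $\psi:=Q\varepsilon$ solves $\dot\psi=-R_sQ^{-1}\psi-\omega\cJ\psi$. As $\cJ$ is skew-symmetric, $\frac{d}{dt}|\psi|^2\le-\frac{2R_s}{L_+}|\psi|^2$. Now use $L_-|\varepsilon|\le|\psi|\le L_+|\varepsilon|$.
\end{IEEEproof}

This is the argument of \cite{SRC}, whose Lyapunov function is a multiple of $|\psi|^2$. We have kept a factor two in the rate that is discarded there.

\section{The Generalized Parameter Estimation-based Observer}
\label{sec4}

Fix $\lambda>0$ and write $p:=d/dt$. We denote by $\cF[g]$ the output of the filter $\lambda/(p+\lambda)$ with input $g$, so that $p\cF[g]=\lambda(g-\cF[g])$. In this section each filter may have any initial state. A signal $\Psi(t)\in\R^q$ is \emph{IE on} $[0,T_c]$ if
\begin{equation}
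\label{ie}
\int_0^{T_c}\Psi(s)\Psi^\top(s)\,ds\ge\kappa I_q
\quad\text{for some }\kappa>0 .
\end{equation}

\subsection{Main result}

\begin{proposition}
\label{pro2}
Let $\hat i$ solve \eqref{obs}. Let the matrix $\Phi$, with rows $\Phi_1^\top,\Phi_2^\top$, solve
\begin{equation}
\label{phi}
\cD[\Phi]=0,\qquad\Phi(0)=I_2 .
\end{equation}
Put $\Theta:=\varepsilon(0)$ and, following \cite{SRC},
\begin{equation}
\label{ypsi}
\begin{aligned}
y&:=\cF[R_s\hat i_\alpha-v_d-L_q\omega\hat i_\beta]+L_d\,p\cF[\hat i_\alpha],\\
\Psi&:=\cF[R_s\Phi_1-L_q\omega\Phi_2]+L_d\,p\cF[\Phi_1].
\end{aligned}
\end{equation}
\begin{itemize}
\item[\bf F1] $\iab=\hat i-\Phi\Theta$.
\item[\bf F2] The signals \eqref{ypsi} are
\begin{equation}
\label{key}
y(t)=e^{-\lambda t}y(0),\qquad\Psi(t)=e^{-\lambda t}\Psi(0).
\end{equation}
Consequently the LRE
\begin{equation}
\label{lre}
y=\Psi^\top\Theta
\end{equation}
holds up to the filter transient $ce^{-\lambda t}$, where $c:=y(0)-\Psi^\top(0)\Theta$. It is exact if and only if $c=0$.
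\item[\bf F3] Let $(y,\Psi)$ be \eqref{ypsi} with $c=0$, or \emph{any other} continuous pair satisfying \eqref{lre}. Feed it to the LS estimator \eqref{ls}, \eqref{fct} of Appendix~\ref{appc}. If $\Psi$ is IE on $[0,T_c]$, then $\Theta_{FCT}(t)$ is well defined and
\begin{equation}
\label{con}
\hat i(t)-\Phi(t)\Theta_{FCT}(t)=\iab(t)
\end{equation}
at every $t\ge T_c$ at which the solution of \eqref{ls} exists. For the gains $G=I_2$, $F_0=F_0^\top>0$, it exists for all $t\ge0$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Both $\varepsilon$ and $\Phi\Theta$ solve $\cD[g]=0$ with $g(0)=\Theta$. They coincide, which is {\bf F1}.

Whatever the state of the filter, $(p+\lambda)\cF[g]=\lambda g$, and hence $(p+\lambda)p\cF[g]=\lambda\dot g$. Therefore
\begin{align*}
\dot y+\lambda y&=\lambda\big(L_d\,p\hat i_\alpha+R_s\hat i_\alpha-L_q\omega\hat i_\beta-v_d\big),\\
\dot\Psi+\lambda\Psi&=\lambda\big(L_d\,p\Phi_1+R_s\Phi_1-L_q\omega\Phi_2\big).
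\end{align*}
The right-hand sides vanish by the first rows of \eqref{obs} and \eqref{phi}. This proves {\bf F2}.

Proposition~\ref{pro4}, proved in full in Appendix~\ref{appc}, gives $\Theta_{FCT}(t)=\Theta$ for $t\ge T_c$, and also the existence claim. Together with {\bf F1} this is {\bf F3}.
\end{IEEEproof}

\begin{remark}
\label{rem1}
The condition $c=0$ is not printed in \cite{SRC}, where filter transients are neglected, but it cannot be dropped. With zero filter states,
\[
y(0)=\lambda L_d\hat i_\alpha(0),\qquad\Psi(0)=\lambda L_d\col(1,0),
\]
so $c=\lambda L_di_\alpha(0)$, where $i_\alpha$ is the first entry of $\iab$. One can always obtain $c=0$ by choosing the filter states so that $y(0)=0$ and $\Psi(0)=0$. Existence of the estimator's solution is presupposed in \cite{SRC}, since $\Theta_{FCT}$ is defined from it.
\end{remark}

\subsection{Discussion}

Formula \eqref{key} has a consequence that the elimination argument conceals.

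\begin{corollary}
\label{cor1}
The regressor $\Psi$ in \eqref{ypsi} is not IE, for any motor trajectory, filter states or $T_c$.
\end{corollary}

\begin{IEEEproof}
By \eqref{key}, the integral in \eqref{ie} is a multiple of $\Psi(0)\Psi^\top(0)$, whose rank is at most one.
\end{IEEEproof}

For the signals \eqref{ypsi}, the convergence claim of \cite[Proposition 2]{SRC} is thus true without any proviso, but \emph{vacuously}. The general form of {\bf F3} does have content, as the next lemma shows. Define
\[
\sigma:=(L_d-L_q)\big[R_s\sin\theta\cos\theta
+\omega(L_q\sin^2\theta-L_d\cos^2\theta)\big].
\]

\begin{lemma}
\label{lem2}
Assume that $\theta$ is also known. The signals
\begin{equation}
\label{new}
y_*:=n^\top(\hat i-i_{dq}),\qquad\Psi_*:=\Phi^\top n
\end{equation}
satisfy $y_*=\Psi_*^\top\Theta$. For each $T_c>0$ the following alternative holds.

\noindent[{\bf (i)}] If $\sigma\not\equiv0$ on $[0,T_c]$, then $\Psi_*$ is IE on $[0,T_c]$, so {\bf F3} applies to \eqref{new}.

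\noindent[{\bf (ii)}] If $\sigma\equiv0$ on $[0,T_c]$, then \eqref{sys} has a second solution on $[0,T_c]$ with the same $i_{dq},v_{dq},\omega,\theta$, whose $\iab$ differs from the given one at every instant. No observer driven by these signals is exact for both solutions at any time in $[0,T_c]$.
\end{lemma}

\begin{IEEEproof}
Multiplying {\bf F1} by $n^\top$ and using $n^\top u=0$ gives the LRE. The definitions give $n^\top Q^{-1}r=\sigma/(L_dL_q)$. In the orthonormal basis $u,n$, identity \eqref{dau} therefore reads
\begin{equation}
\label{split}
Q^{-1}\cD[au]=(\dot a-a\,u^\top Q^{-1}r)\,u-\frac{a\sigma}{L_dL_q}\,n .
\end{equation}
If $\Psi_*$ is not IE, there is a constant $\zeta\ne0$ with $n^\top\Phi\zeta\equiv0$ on $[0,T_c]$. Then $\Phi\zeta=au$, and $a$ never vanishes because $\Phi$ is invertible. Since $\cD[\Phi\zeta]=0$, \eqref{split} forces $\sigma\equiv0$. This proves [{\bf (i)}].

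If $\sigma\equiv0$, take $a(t):=\exp\int_0^tu^\top Q^{-1}r\,ds$. Then $\cD[au]=0$ by \eqref{split}. Replacing $a_f$ by $a_f+a$ leaves $e_{dq}=-\cD[a_fu]$ unchanged and adds $au\ne0$ to $\iab$. This proves [{\bf (ii)}].
\end{IEEEproof}

Two cases deserve mention.
\begin{itemize}
\item If $L_d\ne L_q$, then $\sigma\ne0$ whenever $\tan^2\theta=L_d/L_q$, whatever the speed. Hence $\Psi_*$ is IE, at the latest, once $\theta$ has swept an interval of length $\pi$.
\item If $L_d=L_q$, then $\sigma\equiv0$, and a component of the fault current proportional to $e^{-R_st/L_d}$ is invisible at the terminals. FCT then requires information beyond \eqref{sys}, such as the value of $a_f(0)$ or a model of the shorted loop.
\end{itemize}

\section{Resistance and Inductance of Isotropic PMSMs}
\label{sec5}

Let $L_d=L_q=:L$, with $R_s$, $L$ and $\theta(0)$ unknown. Choose a constant $\vartheta_0$ and define the measurable signals
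\[
\vartheta(t):=\vartheta_0+\int_0^t\omega\,ds,\quad
x:=e^{\cJ\vartheta}i_{dq},\quad w:=e^{\cJ\vartheta}b .
\]
The angle $\delta:=\theta-\vartheta$ is constant. With zero filter states, put
\[
\bar x:=\cF[x],\quad\bar w:=\cF[w],\quad
d:=\lambda\big(x-\bar x-e^{-\lambda t}x(0)\big).
\]
Integration by parts shows that $d=\cF[\dot x]$. As in \cite{SRC}, a map $\cG$ is called \emph{monotonizable} if, for some constant matrix $P$, the symmetric part of $P\nabla\cG$ is uniformly positive definite.

\begin{proposition}
\label{pro3}
Assume $L_d=L_q=L$ and $\sin\delta\ne0$. Define
\begin{align*}
\mu&:=\col(R_s/L,\;1/L,\;\cot\delta),\\
\cG(\mu)&:=\col(\mu_1,\;\mu_1\mu_3,\;\mu_2,\;\mu_2\mu_3,\;\mu_3),\\
\cY&:=d_1,\qquad\xi:=\col(-\bar x_1,-\bar x_2,\bar w_1,\bar w_2,-d_2),
\end{align*}
and let $P$ consist of rows $1$, $3$ and $5$ of $I_5$.
\begin{itemize}
\item[\bf P1] $\cY=\xi^\top\cG(\mu)$, and $\cG$ is monotonizable.
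\item[\bf P2] Let $\xi$ be IE on $[0,T_c]$. Run \eqref{ls} on $(\cY,\xi)$ with $G=I_5$ and $F_0=I_5/f_0$, $f_0>0$, and call its estimate $\hat\cG$. With $M=zf_0F$ and $\gamma_\mu>0$, add the mixing step of the LS+DREM estimator \cite{ORA}:
\begin{align*}
\Delta&:=\det(I_5-M),\\
\mathbf Y&:=\adj(I_5-M)\big(\hat\cG-M\hat\cG(0)\big),\\
\dot{\hat\mu}&=\gamma_\mu\Delta P\big(\mathbf Y-\Delta\cG(\hat\mu)\big).
\end{align*}
For all $\hat\cG(0)$ and $\hat\mu(0)$, the estimate $\hat\mu$ tends to $\mu$ exponentially, and $\hat\cG,F,z,\chi,\Delta,\mathbf Y,\hat\mu$ are bounded. If $\xi$ is bounded, as \cite[Proposition 5]{SRC} assumes, so is $\cY$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Since $Q=LI_2$, we have $e^{\cJ\vartheta}\cD[g]=(Lp+R_s)[e^{\cJ\vartheta}g]$. Thus \eqref{ltv} becomes
\[
(Lp+R_s)\big[x+a_f\col(\cos\delta,-\sin\delta)\big]=w .
\]
The constant row $[1\;\;\mu_3]$ annihilates the fault term. Dividing by $L$ and filtering gives
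\[
[1\;\;\mu_3]\,(d+\mu_1\bar x-\mu_2\bar w)=0,
\]
which is the regression in {\bf P1}. The map $P\cG$ is the identity, so $\cG$ is monotonizable.

Apply Proposition~\ref{pro4} with $\Theta=\cG(\mu)$. It shows that $\hat\cG,F,z,\chi$ exist for all time and are bounded. By \eqref{id}, $\mathbf Y=\Delta\cG(\mu)$, and so
\[
\tfrac{d}{dt}(\hat\mu-\mu)=-\gamma_\mu\Delta^2(\hat\mu-\mu).
\]
Again by \eqref{id}, $I_5-M=I_5-(I_5+\gamma W/f_0)^{-1}$. This symmetric matrix lies between $0$ and $I_5$, is nondecreasing in $t$, and is positive definite at $T_c$. Hence $0\le\Delta\le1$, and $\Delta(t)\ge\Delta(T_c)>0$ for $t\ge T_c$. Claim {\bf P2} follows.
\end{IEEEproof}

\begin{remark}
For $\vartheta_0=0$, the signals $\cY$ and $\xi$ are those of \cite{SRC} up to filter transients. The condition $\sin\delta\ne0$ is then the one used implicitly there when dividing by $\sin\theta(0)$. For every $\theta(0)$, it holds for all but one value of $\vartheta_0$ modulo $\pi$.
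\end{remark}

\begin{remark}
We have corrected two misprints of \cite[Appendix D]{SRC}. The matrix $P=[I_3\;\;0]$ given there does not satisfy $P\nabla\cG=I_3$. Also, the update law there subtracts $\Delta\hat\mu\in\R^3$ from $\mathbf Y\in\R^5$. The law above is the original one, \cite[(5c)]{ORA}.
\end{remark}

\section{The Simulation Example Revisited}
\label{sec6}

The example in \cite[Section VI]{SRC} has $L_d=L_q=1.679$~mH, $\lambda=100$, $\iab(0)=0$ and $\hat i(0)=\Theta=\col(1,1)$. The filter states are not listed. If they are zero, \eqref{key} and Remark~\ref{rem1} give
\[
y(t)=0.1679\,e^{-100t},\qquad\Psi(t)=0.1679\,e^{-100t}\col(1,0).
\]
The LRE is then exact, but it says only that $\Theta_1=1$. By Corollary~\ref{cor1}, the reported convergence of both components cannot be attributed to {\bf F3}, whichever filter states were used. We have not tried to reproduce the numerical experiment. The linear observer is not affected by these comments.

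\section{Concluding Remarks}
\label{sec7}

The regression equation in \cite[Proposition 2]{SRC} follows from a single differentiation, and the FCT property from uniqueness for a linear differential equation. The short proof also shows that the original regressor is never IE. With known parameters and rotor angle, the regression \eqref{new} gives FCT on $[0,T_c]$ whenever $\sigma\not\equiv0$ there, and otherwise no observer based on \eqref{sys} alone can do so.

Two questions are not addressed here:
\begin{itemize}
\item the sensitivity of \eqref{new} to noise when $L_d-L_q$ is small;
\item the behavior of the observers when $R_s$ and $L$ are replaced by their on-line estimates.
\end{itemize}

\appendices

\section{Acronyms}
\begin{center}
\footnotesize
\begin{tabular}{ll}
DREM & Dynamic regressor extension and mixing\\
FCT & Finite convergence time\\
GPEBO & Generalized parameter estimation-based observer\\
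IE & Interval exciting\\
(I)PMSM & (Interior) permanent magnet synchronous motor\\
LRE & Linear regression equation\\
LS & Least squares
\end{tabular}
\end{center}

\section{Derivation of Identity (\ref{dau})}
\label{appb}

Since $\dot u=-\omega n$, we have $\cD[au]=\dot aQu-a(Au+\omega Qn)$. Moreover,
\[
Au+\omega Qn=
\begin{bmatrix}
-R_s\cos\theta-\omega L_q\sin\theta+\omega L_d\sin\theta\\
-\omega L_d\cos\theta+R_s\sin\theta+\omega L_q\cos\theta
\end{bmatrix}=r .
\]

\section{Finite Convergence Time of Least Squares}
\label{appc}

The estimator of \cite[Appendix C]{SRC}, written in dimension $q$, is
\begin{equation}
\label{ls}
\begin{aligned}
\dot{\hat\Theta}&=\gamma FG\Psi(y-\Psi^\top\hat\Theta),&\hat\Theta(0)&=\Theta_0,\\
\dot F&=-\gamma FG\Psi\Psi^\top F+\chi F,&F(0)&=F_0,\\
\dot z&=-\chi z,&z(0)&=1 .
\end{aligned}
\end{equation}
Here $\chi:=\chi_0(1-\|F\|/k)$, with $\gamma,\chi_0>0$, $k\ge\|F_0\|$ and $\|\cdot\|$ the spectral norm. We require of $F_0$ and $G$ only that they be invertible. With $M:=zFF_0^{-1}$, the output is
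\begin{equation}
\label{fct}
\Theta_{FCT}:=(I_q-M)^{-1}(\hat\Theta-M\Theta_0).
\end{equation}
Since $z=\exp(-\int_0^t\chi\,ds)>0$, we may define
\[
W(t):=\int_0^t\frac{\Psi(s)\Psi^\top(s)}{z(s)}\,ds .
\]

\begin{proposition}
\label{pro4}
Let $\Psi:[0,\infty)\to\R^q$ be continuous, and let $y=\Psi^\top\Theta$ with $\Theta$ constant.

\noindent[{\bf (i)}] As long as the solution of \eqref{ls} exists,
\begin{equation}
\label{id}
\hat\Theta-\Theta=M(\Theta_0-\Theta),\quad M(I_q+\gamma F_0GW)=I_q .
\end{equation}
If $\Psi$ is IE on $[0,T_c]$, then at all such times $t\ge T_c$ the matrix $I_q-M$ is invertible and $\Theta_{FCT}=\Theta$.

\noindent[{\bf (ii)}] If $G=I_q$ and $F_0=F_0^\top>0$, the solution exists on $[0,\infty)$ and $\hat\Theta,F,z,\chi$ are bounded.
\end{proposition}

\begin{IEEEproof}
Put $K:=\gamma FG\Psi\Psi^\top$. Then
\[
\dot{\hat\Theta}=-K(\hat\Theta-\Theta),\quad\dot M=-KM,\quad\gamma MF_0G\dot W=K .
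\]
So, in each identity of \eqref{id}, the difference of the two sides solves $\dot X=-KX$ with $X(0)=0$, and therefore vanishes. The second identity shows that $M$ is invertible and that
\[
I_q-M=\gamma MF_0GW .
\]
For $t\ge T_c$, IE gives $W(t)\ge\kappa I_q/\max_{[0,T_c]}z>0$, so every factor on the right is invertible. The first identity, written as $(I_q-M)\Theta=\hat\Theta-M\Theta_0$, now yields [{\bf (i)}].

In case [{\bf (ii)}], \eqref{id} gives $zF=(F_0^{-1}+\gamma W)^{-1}$. Thus $\|zF\|$ is nonincreasing, and $M$ and $\hat\Theta$ are bounded. On any interval where $\|F\|>k$, the function $z$ increases, so $\|F\|=\|zF\|/z$ decreases. As $\|F_0\|\le k$, it follows that $\|F\|\le k$ throughout. Hence $0\le\chi\le\chi_0$ and $0<z\le1$. Being bounded, the solution extends to $[0,\infty)$.
\end{IEEEproof}

\end{document}
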